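# A Resampling-Free Stochastic Projection Contraction Algorithm with Nearly Logarithmic Sample Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cai and Han proved that their resampling-free projection contraction algorithm for stochastic variational inequalities converges almost surely when the noise has four moments and the batch sizes satisfy $\sum_k N_k^{-1/2}<\infty$. We add one scalar test to the correction step, which needs no further sample, projection or operator evaluation. The iterates then converge almost surely as soon as $N_k/\ln k\to\infty$ and the noise has a moment of some order $p>1$. The solutions need not be unique and the feasible set may be unbounded. Three examples show that the result is sharp. Without the test, $\sum_k N_k^{-1/2}<\infty$ is necessary for every positive offset weight. With the test, the logarithmic threshold cannot be lowered. For $p=1$, no algorithm converges on all problems.

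**AMS subject classifications:** 90C15, 90C33, 65K15, 62L20

**Key words:** Stochastic variational inequality, projection contraction algorithm, resampling-free, sample rate, heavy-tailed noise.

## 1. Introduction

Let $\xi$ be a random variable with law $\mathbf P$ on a set $\Xi$, let $T:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable, and put $F(x)=\mathbb E[T(x,\xi)]$. Given a non-empty closed convex set $\Omega\subset\mathbb R^n$, the stochastic variational inequality (SVI) asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\quad\forall x\in\Omega.\tag{1.1}$$

We write $SOL(\Omega,F)$ for the solution set and $\Pi$ for the projection onto $\Omega$.

Classical stochastic approximation [19] suppresses noise by letting the step size vanish. It can use one sample per iteration, even under heavy tails [16], but it slows down whether or not a solution is near. Variance-based methods keep long steps and average $N_k$ samples at iteration $k$. This paper asks how slowly $N_k$ may grow in such a method.

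For the stochastic extra-gradient (SEG) algorithm [12, 13], the stochastic forward-backward-forward (SFBF) algorithm [3] and related single-projection schemes [5], almost sure convergence is known under

$$\sum_k 1/N_k<\infty.\tag{1.2}$$

With constant steps, SEG and SFBF need (1.2), since for $T(x,\xi)=\xi\sim\mathcal N(0,1)$ on $\mathbb R$ their iterates form a Gaussian random walk. Recent work gives residual bounds with $N_k\asymp k\ln k$ [1] and with a line search and two independent batches [21]. The mini-batch fixed point scheme in [11] assumes $\sum_kN_k^{-1/2}<\infty$.

Reusing one batch throughout an iteration saves samples, but the resulting bias can destroy convergence [22, 23]. Li, Cai and Han [15] proposed a convergent method of this kind, called S-IPC, based on deterministic projection contraction methods [9]. With $\widehat T_k$ the batch mean of $T$, it reads

$$z^k=\Pi\big(x^k-h_k\widehat T_k(x^k)\big),\qquad x^{k+1}=x^k-\eta\alpha_k\big(x^k-z^k-\beta h_k(\widehat T_k(x^k)-\widehat T_k(z^k))\big).$$

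Here $\beta\in[0,1]$ is the offset weight, and $h_k$ and $\alpha_k$ both depend on the batch. Their main theorem [15, Theorem 3.1] gives almost sure convergence for cocoercive $F$. It uses fourth moments of the random Lipschitz constant and, through [15, Lemma 3.4], of the noise at a solution. It also requires

$$\sum_k 1/\sqrt{N_k}<\infty,\tag{1.3}$$

so increasing batch sizes must grow faster than $k^2$.

Our contributions are the following.

1. We add an acceptance test to S-IPC and prove almost sure convergence under $N_k/\ln k\to\infty$ and a moment of order $p>1$ (Theorem 3.1). For $\beta=1$, pseudomonotonicity suffices. The sample rate is exponentially smaller than those allowed by (1.2) and (1.3). We know of no earlier result with this rate and these moments for an SVI method whose steps do not vanish away from the solution set.

2. Under finite variance and (1.2), a variant with steps bounded away from zero has square-summable residuals. For S-IPC itself we reduce four moments to two (Theorem 3.2). We also show that $N_k/\ln k\to\infty$ suffices for S-IPC on light-tailed strongly monotone problems (Corollary 3.1).

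3. We prove that the test, the logarithmic growth and the condition $p>1$ are each necessary (Theorems 4.1–4.3). In particular, for $\beta>0$, condition (1.3) cannot be weakened in [15, Theorem 3.1] unless the algorithm is changed.

Several ingredients have precedents. Skipping an update below a known noise level is the idea of dead zones in adaptive control [18] and of the loping Kaczmarz method [8]. The norm test [4] compares a sampled gradient with its sample variance in order to enlarge the batch. Nearly logarithmic sample sizes appear in [10] for consistent estimation of function values. Our test uses self-normalization, as in [2], to handle an unknown noise level, heavy tails, and a point $z^k$ that depends on the batch.

Section 2 collects the tools and motivates the test. Section 3 states the algorithm and proves convergence. Section 4 gives the three examples, and Section 5 concludes.

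## 2. Preliminaries

### 2.1. Basic notions and properties

The operator $F$ is $\sigma$-cocoercive if $\langle x-y,F(x)-F(y)\rangle\ge\sigma\|F(x)-F(y)\|^2$ for all $x,y\in\mathbb R^n$. It is pseudomonotone on $\Omega$ if, for $x,y\in\Omega$, the inequality $\langle y-x,F(x)\rangle\ge0$ implies $\langle y-x,F(y)\rangle\ge0$. For $h>0$, the residual is $e(x,h)=\|x-\Pi(x-hF(x))\|$. We abbreviate "almost surely" to "a.s.".

**Lemma 2.1** ([7]; see [15, Lemmas 2.1 and 2.2]). *The map $\Pi$ is nonexpansive, and $\langle x-\Pi(x),y-\Pi(x)\rangle\le0$ for $x\in\mathbb R^n$, $y\in\Omega$. The zeros of $e(\cdot,h)$ are the solutions of (1.1). For each $x\in\mathbb R^n$, $e(x,h)$ is non-decreasing in $h$ and $e(x,h)/h$ is non-increasing in $h$.*

A ball of radius $r$ in $\mathbb R^n$ has a $t$-net with at most $(1+2r/t)^n$ points. The next lemma is a standard consequence.

**Lemma 2.2.** *Let $H(y,\xi)\in\mathbb R^n$ be integrable in $\xi$ and $\ell(\xi)$-Lipschitz in $y$, with $\ell$ bounded. For independent copies $\xi_j$ of $\xi$, put $S(y)=\frac1N\sum_{j=1}^NH(y,\xi_j)-\mathbb E[H(y,\xi)]$. There is $C_n$, depending only on $n$, such that*

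$$\mathbb E\Big[\sup_{\|y-x\|\le r}\|S(y)-S(x)\|^4\Big]\le\frac{C_nr^4}{N^4}\,\mathbb E\Big[\Big(\sum_{j=1}^N\ell(\xi_j)^2\Big)^2\Big].$$

*Proof.* Symmetrize each coordinate with random signs [20, Lemma 2.3.1]. Given the samples, the symmetrized process has sub-Gaussian increments for the metric $N^{-1}(\sum_j\ell(\xi_j)^2)^{1/2}\|y-y'\|$. By the entropy bound [20, Corollary 2.2.5] and the above net size, its supremum has $\psi_2$-norm at most a constant times $rN^{-1}(\sum_j\ell(\xi_j)^2)^{1/2}$. This bounds the conditional fourth moment. Now take expectations. ∎

We also need an elementary self-normalized inequality of the type studied in [2].

**Lemma 2.3.** *Let $X,X_1,\dots,X_N$ be i.i.d. real random variables with $\mathbb E|X|^p<\infty$, where $1<p\le2$. For $\lambda,t>0$, with probability at least $1-e^{-t}$,*

$$\frac1N\sum_jX_j-\mathbb EX\le\lambda^{p-1}\Big(\frac1N\sum_j|X_j|^p+2\mathbb E|X|^p\Big)+\frac t{\lambda N}.$$

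*Proof.* Every real $y$ satisfies $e^{y-|y|^p}\le1+y+2|y|^p$. For $-1/2\le y\le1$ this follows from $y-|y|^p\le y-y^2\le\ln(1+y)$. For other $y$, the left side is at most $1$ and $y+2|y|^p\ge0$. Hence

$$\mathbb E\exp\Big(\sum_j(\lambda X_j-\lambda^p|X_j|^p)\Big)\le\exp\big(N\lambda\mathbb EX+2N\lambda^p\mathbb E|X|^p\big),$$

and Markov's inequality gives the claim. ∎

### 2.2. Explanation of the test from the half-space perspective

This subsection is motivation only. The correction step of S-IPC is a relaxed projection onto a half-space that would contain every solution if there were no noise. It lowers $\|x^k-x^*\|^2$ by a multiple of $\|x^k-z^k\|^2$, up to an error of the size of $\|z^k-x^*\|$ times the noise. Condition (1.3) makes these errors summable.

Summability is unnecessary if the step is taken only when the gain exceeds the error. The error is not observable, but Lemma 2.3 bounds it by an empirical moment of the same batch. A batch containing an outlier therefore raises its own threshold. This is why heavy tails do not force larger batches.

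## 3. Stochastic projection contraction algorithm with an acceptance test

We first state the algorithm and then analyse its convergence.

**Algorithm 3.1.**

Choose $x^0\in\mathbb R^n$, $0<\mu<\nu<1$, $0<\underline h\le\gamma_0\le\overline h<4\sigma$, $\beta\in[0,1]$, $\theta\in(0,1)$, $\tau>1$, $\eta\in(0,2)$, $p\in(1,2]$ and $\pi_0\ge0$. Choose deterministic batch sizes $N_k\ge1$ and thresholds $\delta_k\ge0$. For $k=0,1,\dots$, do the following.

1. **Sampling.** Draw $\xi_1^k,\dots,\xi_{N_k}^k$ and put $\widehat T_k=\frac1{N_k}\sum_jT(\cdot,\xi_j^k)$.

2. **Line search and prediction.** Let
$$z(\gamma)=\Pi\big(x^k-\gamma\widehat T_k(x^k)\big),\qquad r_k(\gamma)=\frac{\gamma\|\widehat T_k(z(\gamma))-\widehat T_k(x^k)\|}{\|z(\gamma)-x^k\|},$$
with $0/0=0$. Start from $\gamma=\gamma_k$, and replace $\gamma$ by $\theta\gamma\min\{1,1/r_k(\gamma)\}$ while $r_k(\gamma)>\nu$. Set $h_k=\gamma$, $z^k=z(h_k)$ and $u^k=x^k-z^k$.

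3. **Direction and full step.** Set
$$d^k=u^k-\beta h_k\big(\widehat T_k(x^k)-\widehat T_k(z^k)\big),\qquad\varphi_k=\langle u^k,d^k\rangle-\frac{(1-\beta)h_k}{4\sigma}\|u^k\|^2,$$
and $\alpha_k^*=\varphi_k/\|d^k\|^2$. If $u^k=0$, set $\alpha_k^*=1$.

4. **Test.** Set $w_k=1+\|x^k\|$ and
$$v_k=1+\frac1{N_kw_k^p}\sum_j\big(\|T(x^k,\xi_j^k)\|^p+\|T(z^k,\xi_j^k)\|^p\big).$$
Call $k$ *accepted* if
$$\|u^k\|^2\ge\delta_kv_k^2w_k^2.\tag{3.1}$$

5. **Correction.** Set $x^{k+1}=x^k-\eta\alpha_kd^k$, where $\alpha_k=\alpha_k^*$ if $k$ is accepted and $\alpha_k=\min\{\alpha_k^*,\pi_k/h_k\}$ otherwise.

6. **Update.** Set $\pi_{k+1}=\min\{\pi_k,\alpha_k^*h_k/2\}$. Let $\gamma_{k+1}$ be the point of $[\underline h,\overline h]$ nearest to $\tau h_k$ if $r_k(h_k)\le\mu$, and nearest to $h_k$ otherwise.

**Remark 3.1.** Steps 1–3 and the update of $\gamma_k$ are taken from [15]. For $\delta_k\equiv0$, the algorithm is exactly S-IPC, run without a stopping rule. The test uses only values of $T$ that have already been computed. For $\pi_0=0$, a rejected iteration leaves $x^k$ unchanged. For $\pi_0>0$, it takes a shorter step given by a running minimum, a device also used in [17, 22].

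**Assumption 3.1.**

(i) $SOL(\Omega,F)\ne\emptyset$.

(ii) Either $F$ is $\sigma$-cocoercive, or $\beta=1$ and $F$ is pseudomonotone on $\Omega$. In the second case we put $\sigma=\infty$.

(iii) For almost every $\xi$, $T(\cdot,\xi)$ is $L(\xi)$-Lipschitz. Moreover $m:=\mathbb E[M(\xi)^p]<\infty$, where $M(\xi)=1+L(\xi)+\|T(0,\xi)\|$.

(iv) All samples $\xi_j^k$ are independent with law $\mathbf P$.

(v) $N_k/\ln k\to\infty$, $\delta_k\to0$ and $\delta_k/\omega_k\to\infty$, where

$$\omega_k=\Big(\frac{\ln((k+2)N_k)}{N_k}\Big)^{1-1/p}.$$

**Remark 3.2.** The condition $N_k/\ln k\to\infty$ gives $\omega_k\to0$. Thus any positive multiple of $\sqrt{\omega_k}$ is an admissible $\delta_k$. Neither $m$ nor the distance to a solution has to be known.

Let $\mathcal F^k$ be generated by the batches before iteration $k$. Put $e(x)=e(x,\overline h)$, $\widehat M_k=\frac1{N_k}\sum_jM(\xi_j^k)$, and

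$$\epsilon_1^k=\widehat T_k(x^k)-F(x^k),\qquad\epsilon_2^k=\widehat T_k(z^k)-F(z^k),\qquad\bar\epsilon^k=(1-\beta)\epsilon_1^k+\beta\epsilon_2^k.$$

Note that $\|T(y,\xi)\|\le M(\xi)(1+\|y\|)$ and $1\le\mathbb E[M]\le m$. Also, $F$ is $m$-Lipschitz and $\widehat T_k$ is $\widehat M_k$-Lipschitz.

The letters $c,C$ denote positive deterministic constants that do not depend on $k$. They may depend on the problem, the parameters and a fixed solution $x^*$. Constants $c',C'$ may also depend on the sample path.

The first two lemmas are deterministic and follow the analysis in [15].

**Lemma 3.1.** *Under Assumption 3.1(iii), the line search terminates, and*

$$\min\{\underline h,\nu\theta/\widehat M_k\}\le h_k\le\overline h,\qquad\varphi_k\ge\kappa\|u^k\|^2,\qquad\underline\alpha:=\frac\kappa4\le\alpha_k^*\le\overline\alpha:=\frac2{(1-\nu)^2},$$

*where $\kappa=1-\beta\nu-(1-\beta)\overline h/(4\sigma)\in(0,1]$. Furthermore,*

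$$\|u^k\|\le e(x^k)+\overline h\|\epsilon_1^k\|,\qquad e(x^k)\le\frac{\overline h}{h_k}\|u^k\|+\overline h\|\epsilon_1^k\|.\tag{3.2}$$

*Proof.* Since $r_k(\gamma)\le\gamma\widehat M_k$, every $\gamma\le\nu/\widehat M_k$ ends the search. A failed trial $\gamma$ is followed by $\theta\min\{\gamma,\gamma/r_k(\gamma)\}$, which lies in $[\nu\theta/\widehat M_k,\theta\gamma]$. This gives termination and the bounds on $h_k$.

The inequality $r_k(h_k)\le\nu$ gives $\|d^k-u^k\|\le\beta\nu\|u^k\|$. Hence $(1-\nu)\|u^k\|\le\|d^k\|\le2\|u^k\|$ and $\kappa\|u^k\|^2\le\varphi_k\le2\|u^k\|^2$, which bounds $\alpha_k^*$.

Finally, $\big|\|u^k\|-e(x^k,h_k)\big|\le h_k\|\epsilon_1^k\|$, so Lemma 2.1 yields (3.2). ∎

**Lemma 3.2.** *Under Assumptions 3.1(i)–(iii), every solution $x^*$ satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\eta(2-\eta)\kappa\alpha_k\|u^k\|^2-2\eta\alpha_kh_k\langle z^k-x^*,\bar\epsilon^k\rangle.\tag{3.3}$$

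*Proof.* Lemma 2.1 gives $\langle z^k-x^*,u^k-h_k\widehat T_k(x^k)\rangle\ge0$. Therefore

$$\langle z^k-x^*,d^k\rangle\ge h_k\big\langle z^k-x^*,(1-\beta)F(x^k)+\beta F(z^k)+\bar\epsilon^k\big\rangle.$$

In both cases of Assumption 3.1(ii), $\langle z^k-x^*,F(z^k)\rangle\ge0$. If $\beta<1$, put $g=F(x^k)-F(x^*)$. Then (1.1) and cocoercivity give

$$\langle z^k-x^*,F(x^k)\rangle\ge\langle z^k-x^*,g\rangle\ge\sigma\|g\|^2-\|u^k\|\|g\|\ge-\frac{\|u^k\|^2}{4\sigma}.$$

Adding $\langle u^k,d^k\rangle$, we get $\langle x^k-x^*,d^k\rangle\ge\varphi_k+h_k\langle z^k-x^*,\bar\epsilon^k\rangle$. Since $0\le\alpha_k\le\alpha_k^*$, we also have $\alpha_k^2\|d^k\|^2\le\alpha_k\varphi_k$. Expanding $\|x^k-\eta\alpha_kd^k-x^*\|^2$ now gives (3.3). ∎

The next lemma is the main estimate. It bounds both errors by a constant multiple of an observable quantity, although $z^k$ depends on the batch.

**Lemma 3.3.** *Under Assumptions 3.1(iii)–(iv), $1+\|z^k\|\le Cv_k^{1/p}w_k$ for all $k$. Moreover, a.s., for all large $k$,*

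$$\|\epsilon_1^k\|+\|\epsilon_2^k\|\le C\omega_kv_kw_k.\tag{3.4}$$

*Proof.* Nonexpansiveness gives

$$1+\|z^k\|\le\|\Pi(0)\|+w_k+\overline h\|\widehat T_k(x^k)\|.\tag{3.5}$$

By Jensen's inequality, $\|\widehat T_k(x^k)\|\le v_k^{1/p}w_k$. This proves the first claim.

Condition on $\mathcal F^k$ and write $N=N_k$, $w=w_k$ and $Q=(k+2)N\ge2$. Take a $wQ^{-3}$-net of the ball $\{\|y\|\le wQ^3\}$ with at most $(1+2Q^6)^n\le Q^{8n}$ points. For each net point $y'$ and each coordinate $i$, apply Lemma 2.3 with

$$X=\pm T_i(y',\xi)/w,\qquad\lambda=(\ln Q/N)^{1/p},\qquad t=(8n+2)\ln Q.$$

Outside an event of probability at most $2nQ^{-2}$, all net points satisfy

$$\frac{\|\widehat T_k(y')-F(y')\|}{w}\le\sqrt n\,\omega_k\Big(\frac1N\sum_j\frac{\|T(y',\xi_j^k)\|^p}{w^p}+2m\frac{(1+\|y'\|)^p}{w^p}+8n+2\Big).\tag{3.6}$$

By Markov's inequality, $\max_jM(\xi_j^k)\le Q^2$ outside an event of probability at most $Nm/Q^2\le m/(k+2)^2$. Both exceptional probabilities are summable. By the Borel–Cantelli lemma, a.s. both estimates hold for all large $k$.

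For such $k$, $\|\widehat T_k(x^k)\|\le Q^2w$. By (3.5), $x^k$ and $z^k$ lie in the ball once $Q\ge\|\Pi(0)\|+1+\overline h$. Let $y\in\{x^k,z^k\}$, and let $y'$ be a nearest net point. Then $\|T(y,\xi_j^k)-T(y',\xi_j^k)\|\le w/Q$ for every $j$.

Since $(a+b)^p\le2a^p+2b^p$, the empirical term in (3.6) is at most $2v_k$. By the first claim, $(1+\|y'\|)^p/w^p\le Cv_k$. Replacing $y'$ by $y$ changes the left side of (3.6) by at most $(1+m)/Q$, and $1/Q\le\omega_k$. This proves (3.4). ∎

The following estimate is needed only for Theorem 3.2. It refines the localization argument of [13] by a truncation, so that two moments suffice. Put $\rho_k=e(x^k)+\overline hw_k\sqrt{m/N_k}$ and

$$\zeta_k=\frac1{\sqrt{N_k}}+\frac{\|\epsilon_1^k\|}{w_k}+\frac{\|\epsilon_2^k-\epsilon_1^k\|}{\|u^k\|+\rho_k}.$$

**Lemma 3.4.** *Under Assumptions 3.1(iii)–(iv) with $p=2$, we have $\mathbb E[\zeta_k^2\mid\mathcal F^k]\le C/N_k$.*

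*Proof.* All expectations are conditional on $\mathcal F^k$, and $N=N_k$. Independence gives $\mathbb E\|\epsilon_1^k\|^2\le mw_k^2/N$. This handles the second term of $\zeta_k$. By (3.2), it also gives $\mathbb E\|u^k\|^2\le\rho_k^2$.

Split $T$ into $T\mathbf 1_{\{M\le\sqrt N\}}$ and $T\mathbf 1_{\{M>\sqrt N\}}$, and write $\widehat T_k-F=S+S'$ for the corresponding centered means. The map $S'$ is Lipschitz with constant

$$\Lambda=\frac1N\sum_jM(\xi_j^k)\mathbf 1_{\{M(\xi_j^k)>\sqrt N\}}+\mathbb E\big[M\mathbf 1_{\{M>\sqrt N\}}\big].$$

The mean of $\Lambda$ is at most $2m/\sqrt N$ and its variance is at most $m/N$. Hence $\mathbb E\Lambda^2\le C/N$.

For $i\ge0$, let

$$Z_i=(2^i\rho_k)^{-1}\sup_{\|y-x^k\|\le2^i\rho_k}\|S(y)-S(x^k)\|.$$

Apply Lemma 2.2 with $\ell=M\mathbf 1_{\{M\le\sqrt N\}}$. Since $\mathbb E\ell^4\le Nm$, it gives $\mathbb EZ_i^4\le C_n(m+m^2)/N^2$.

Let $J$ be the least $i\ge0$ with $\|u^k\|\le2^i\rho_k$. Then $\mathbb P(J=i)\le4^{1-i}$, so

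$$\mathbb EZ_J^2\le\sum_i(\mathbb EZ_i^4)^{1/2}\,\mathbb P(J=i)^{1/2}\le C/N.$$

Because $2^J\rho_k\le2(\|u^k\|+\rho_k)$, the third term of $\zeta_k$ is at most $\Lambda+2Z_J$. ∎

We can now show that accepted steps eventually move towards every solution, with no error term.

**Proposition 3.1.** *Under Assumption 3.1, the following holds a.s. For every solution $x^*$ and all sufficiently large accepted $k$,*

$$|\langle z^k-x^*,\bar\epsilon^k\rangle|+|\langle x^k-x^*,\epsilon_1^k\rangle|\le C\frac{\omega_k}{\delta_k}\|u^k\|^2,\tag{3.7}$$

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-c\|u^k\|^2.\tag{3.8}$$

*Proof.* Work on the event of Lemma 3.3, which does not depend on $x^*$. Both $\|x^k-x^*\|$ and $\|z^k-x^*\|$ are at most $Cv_kw_k$. By (3.4), the left side of (3.7) is at most $C\omega_kv_k^2w_k^2$, and the test (3.1) gives (3.7). Insert (3.7) into (3.3). Since $\omega_k/\delta_k\to0$, $h_k\le\overline h$ and $\alpha_k=\alpha_k^*\ge\underline\alpha$, we obtain (3.8). ∎

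Our main result follows.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\pi_0=0$. Then a.s. the sequence $\{x^k\}$ of Algorithm 3.1 converges to a point of $SOL(\Omega,F)$. Moreover, a.s. its distance to each solution is eventually non-increasing, and*

$$\min_{k<K}e^2(x^k)=O\Big(\frac{1+\sum_{k<K}\delta_k}{K}\Big).\tag{3.9}$$

*Proof.* Rejected iterations do not move the iterate. By Proposition 3.1, a.s. $\|x^k-x^*\|$ is therefore eventually non-increasing for every solution $x^*$. The same proposition gives

$$\sup_kw_k<\infty,\qquad\sum_{k\text{ accepted}}\|u^k\|^2<\infty.\tag{3.10}$$

It remains to show that the test does not stop the iterates away from the solution set. Define

$$\mathcal G=\Big\{k:\ \frac1{N_k}\sum_jM(\xi_j^k)^p\le2m\Big\}.$$

The events $\{k\in\mathcal G\}$ are independent, and each has probability at least $1/2$. By the strong law of large numbers, a.s. $\mathcal G$ contains at least $K/3$ indices below $K$ for all large $K$.

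Let $k\in\mathcal G$. Then $\widehat M_k\le2m$, so $h_k\ge h_{\min}:=\min\{\underline h,\nu\theta/(2m)\}$. Also (3.5) gives $1+\|z^k\|\le Cw_k$, and hence $v_k\le C$. By (3.2) and (3.4), all large $k\in\mathcal G$ satisfy

$$e^2(x^k)\le C\|u^k\|^2+C\omega_k^2w_k^2.\tag{3.11}$$

If such a $k$ is rejected, then $\|u^k\|^2\le C\delta_kw_k^2$. Since $\omega_k^2\le\delta_k$ eventually, (3.10) and (3.11) yield

$$\sum_{k\in\mathcal G,\ k<K}e^2(x^k)\le C'\Big(1+\sum_{k<K}\delta_k\Big).$$

This proves (3.9). The right side is $o(K)$, so $\liminf_ke(x^k)=0$. By boundedness and the continuity of $e$, some subsequence converges to a solution $x^\infty$. The sequence $\|x^k-x^\infty\|$ is eventually non-increasing, so it tends to $0$. ∎

For larger batches, no iteration has to be skipped. Case (b) below is [15, Theorem 3.1] with two moments in place of four.

**Theorem 3.2.** *Let Assumptions 3.1(i)–(iv) hold with $p=2$, and suppose that either*

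*(a) Assumption 3.1(v) holds, $\pi_0>0$ and $\sum_k1/N_k<\infty$, or*

*(b) $\delta_k\equiv0$ and $\sum_k1/\sqrt{N_k}<\infty$.*

*Then a.s. $\inf_k\alpha_kh_k>0$, $\sum_ke^2(x^k)<\infty$, and $\{x^k\}$ converges to a solution.*

*Proof.* In both cases $\sum_k1/N_k<\infty$, so Lemma 3.4 gives $\sum_k\zeta_k^2<\infty$ a.s. Chebyshev's inequality gives $\mathbb P(\widehat M_k>2m)\le1/N_k$. Thus a.s., for large $k$, we have $h_k\ge h_{\min}$ and $\zeta_k\le1$.

Fix a solution $x^*$. For large $k$, (3.2) and $e(x^k)\le Cw_k$ give

$$\|u^k\|+\|z^k-x^*\|\le Cw_k,\qquad e(x^k)\le\rho_k\le C(\|u^k\|+w_k\zeta_k).\tag{3.12}$$

Consequently,

$$\begin{aligned}\big|\langle z^k-x^*,\bar\epsilon^k\rangle-\langle x^k-x^*,\epsilon_1^k\rangle\big|&=\big|\beta\langle z^k-x^*,\epsilon_2^k-\epsilon_1^k\rangle-\langle u^k,\epsilon_1^k\rangle\big|\\&\le Cw_k\zeta_k(\|u^k\|+w_k\zeta_k).\end{aligned}\tag{3.13}$$

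Put $V_k=1+\|x^k-x^*\|^2$, so that $w_k^2\le CV_k$. We claim that a.s., for large $k$,

$$V_{k+1}\le(1+b_k)V_k-c'\|u^k\|^2,\tag{3.14}$$

where the $b_k$ are real and $\sum_kb_k$ converges.

*Case (a).* Since $\inf_k\alpha_k^*h_k>0$, the sequence $\pi_k$ decreases to some $\pi_\infty>0$. For large $k$,

$$\alpha_k^*h_k\ge2\pi_{k+1}\ge2\pi_\infty\ge\pi_k.$$

Hence every large rejected $k$ has $\alpha_kh_k=\pi_k$, and $\inf_k\alpha_kh_k>0$. For large rejected $k$, combine (3.3), (3.13) and Young's inequality. This gives (3.14) with

$$b_k=\Delta_k+C'\zeta_k^2,\qquad\Delta_k=-2\eta\pi_k\langle x^k-x^*,\epsilon_1^k\rangle/V_k.$$

For large accepted $k$, (3.7) shows that $|\Delta_k|V_k\le(c/2)\|u^k\|^2$, with $c$ as in (3.8). So (3.8) gives the same inequality.

The variable $\pi_k\le\pi_0$ is $\mathcal F^k$-measurable. Thus the $\Delta_k$ are martingale differences with $\mathbb E\Delta_k^2\le C/N_k$, and $\sum_k\Delta_k$ converges a.s.

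*Case (b).* Here $\alpha_k=\alpha_k^*$, so $\inf_k\alpha_kh_k>0$. Inequalities (3.3), (3.12) and (3.13) give (3.14) with $b_k=C\zeta_k$. This is a.s. summable because $\mathbb E\zeta_k\le C/\sqrt{N_k}$.

In both cases, (3.14) and $\ln t\le t-1$ give

$$\ln V_{k+1}\le\ln V_k+b_k-c'\|u^k\|^2/V_k.$$

Thus $\ln V_k-\sum_{j<k}b_j$ is eventually non-increasing, and it is bounded below. It follows that $V_k$ converges and $\sum_k\|u^k\|^2<\infty$. By (3.12), $\sum_ke^2(x^k)<\infty$, so every cluster point is a solution.

Apply this argument to a countable dense subset of $SOL(\Omega,F)$. By the triangle inequality, a.s. $\|x^k-x^*\|$ converges for all solutions $x^*$ at once. Taking $x^*$ to be a cluster point completes the proof. ∎

**Remark 3.3.** Take $N_k=\lceil(k+2)\ln^2(k+2)\rceil$ in case (a). A residual at most $\varepsilon$ is then reached within $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-4}\ln^2(1/\varepsilon))$ samples. Up to logarithms, this is the order of the two-batch methods [13, 21]. An increasing schedule satisfying (1.3) spends more than order $\varepsilon^{-6}$ samples on $\varepsilon^{-2}$ iterations.

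Our constants depend on the path and the dimension, and (3.9) decays slowly when $N_k$ grows slowly. We do not claim optimal sample complexity. For monotone problems, regularization methods come within logarithmic factors of $\varepsilon^{-2}$ [14].

In some light-tailed problems with a unique solution, the test can be omitted.

**Corollary 3.1.** *Let Assumptions 3.1(i)–(iv) hold, with $\mathbb E\exp(tM^p)<\infty$ for some $t>0$. Suppose that $F$ is strongly monotone on $\mathbb R^n$, or that $\Omega$ is bounded and the solution is unique. If $N_k/\ln k\to\infty$, then S-IPC ($\delta_k\equiv0$) converges a.s. to the solution $x^*$.*

*Proof.* Chernoff's bound gives $\mathbb P(k\notin\mathcal G)\le e^{-cN_k}$, so a.s. all large $k$ lie in $\mathcal G$. The bounds $v_k\le C$ and (3.11) on $\mathcal G$ did not use the test. With $D_k=\|x^k-x^*\|$, they combine with Lemmas 3.2 and 3.3 to give, for large $k$,

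$$D_{k+1}^2\le D_k^2-c\,e^2(x^k)+C\omega_k(1+D_k^2).$$

For each $r>0$ there is $c_r>0$ such that $e^2(x)\ge c_r(1+\|x-x^*\|^2)$ whenever $\|x-x^*\|\ge r$. For strongly monotone $F$, this follows from the error bound $\|x-x^*\|\le Ce(x)$ [7, Theorem 2.3.3]. For bounded $\Omega$, it follows from continuity and $e(x)\ge\operatorname{dist}(x,\Omega)$.

Since $\omega_k\to0$, for large $k$ the value $D_k^2$ drops by a fixed amount whenever $D_k\ge r$, while $D_k<r$ implies $D_{k+1}\le2r$. Hence $\limsup_kD_k\le2r$ for every $r>0$. ∎

Both Gaussian matrix games in the experiments of [15] are covered by this corollary.

## 4. Sharpness examples

Three examples show that the hypotheses of Theorem 3.1 are needed. Throughout, $\sigma<\infty$.

### Example 1: Without the test, condition (1.3) is necessary

Correlation between an adaptive step and the noise is a known source of bias [17, 22]. For S-IPC it can move the iterates along the solution set at speed $N_k^{-1/2}$.

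**Theorem 4.1.** *Fix any admissible parameters of S-IPC with $\beta\in(0,1]$. There is a problem on $\Omega=\mathbb R^2$, with a solution, a $\sigma$-cocoercive $F$ and additive Gaussian noise, that has the following property. For every $x^0$ and every $\{N_k\}$ violating (1.3),*

$$\liminf_{K\to\infty}\frac{\|x^K\|}{\sum_{k<K}N_k^{-1/2}}>0\quad\text{a.s.}$$

*In particular, $\|x^K\|\to\infty$ a.s.*

*Proof.* Write $h=\overline h$, $c_0=1-(1-\beta)h/(4\sigma)$ and

$$A(y)=\frac{c_0-y}{(1-y)^2},\qquad\text{so that}\qquad A'(y)=\frac{2c_0-1-y}{(1-y)^3}.$$

Choose $a>0$ so small that $2a\le1/\sigma$, $2ah\le\min\{\mu,1/2\}$, $2a\eta\overline\alpha h\le1$, and $A'$ has no zero in $(0,2\beta ha]$. For a number $b\in(0,1)$ to be fixed below, define

$$f(s)=\max\{as,2as\},\qquad T((s,t),\xi)=(f(s)+\xi,\ b\xi),\qquad\xi\sim\mathcal N(0,1).$$

Then $F(s,t)=(f(s),0)$ is $\sigma$-cocoercive, and the solution set is $\{0\}\times\mathbb R$. Since $r_k\le2ah\le\mu$, the line search never backtracks. Hence $h_k=h$ from some deterministic index $k_0$ onwards.

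*Step 1: the step size is correlated with the noise.* Write $x^k=(s_k,t_k)$ and $\varrho_k=N_k^{-1/2}$. The batch mean of $\xi$ is $\varrho_kg_k$, where the $g_k$ are independent standard Gaussians.

For $g\ne-f(s)$, let $\chi(s,g)\in[a,2a]$ be the slope of the chord of $f$ between $s$ and $s-h(f(s)+g)$. Put $y=\beta h\chi(s,g)\le1/2$ and

$$\Phi_b(s,g)=A(y)+(c_0-A(y))\frac{b^2g^2}{(1-y)^2(f(s)+g)^2+b^2g^2}.$$

Let $k\ge k_0$, and let $y_k$ be the value of $y$ at $(s_k/\varrho_k,g_k)$. Since $f$ is positively homogeneous,

$$u^k=h\varrho_k\big(f(s_k/\varrho_k)+g_k,\ bg_k\big),\qquad d^k=\big((1-y_k)u_1^k,\ u_2^k\big),\qquad\varphi_k=c_0\|u^k\|^2-y_k(u_1^k)^2.$$

Therefore $\alpha_k=\Phi_b(s_k/\varrho_k,g_k)$ a.s.

Let $H_b(s)=\mathbb E[g\,\Phi_b(s,g)]$ with $g\sim\mathcal N(0,1)$, and define $H_0$ by setting $b=0$. Because $f$ is convex, $\chi(s,\cdot)$ is non-increasing, with limits $2a$ at $-\infty$ and $a$ at $+\infty$. Thus $\Phi_0(s,\cdot)$ is monotone with distinct limits, and its direction of monotonicity does not depend on $s$. Pairing $g$ with $-g$, we find a sign $\varsigma\in\{-1,1\}$ with $\varsigma H_0(s)>0$ for all $s$. By dominated convergence, $H_0$ is continuous.

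The set $\{|f(s)+g|\le\sqrt b\}$ contributes at most $C\sqrt b$ to $|H_b(s)-H_0(s)|$, because $|g|e^{-g^2/2}$ is bounded. Outside this set, $|\Phi_b-\Phi_0|\le Cbg^2$. Hence, with $C$ independent of $b$,

$$\sup_s|H_b(s)-H_0(s)|\le C\sqrt b.\tag{4.1}$$

*Step 2: the first coordinate stays at the noise level.* All sums below run over $k_0\le k<K$. Put $R_K=\sum\varrho_k$, which tends to infinity. If the $Y_k$ are martingale differences with bounded second moments, then

$$\sum\varrho_kY_k=o(R_K)\quad\text{a.s.}\tag{4.2}$$

Indeed, the series with terms $\varrho_k^2/R_{k+1}^2\le\varrho_k/R_{k+1}^2$ converges, so martingale convergence and Kronecker's lemma apply.

The first coordinate satisfies $s_{k+1}=s_k-\eta\alpha_kh(1-y_k)(f(s_k)+\varrho_kg_k)$. By the choice of $a$,

$$|s_{k+1}|\le(1-c_1)|s_k|+C_1\varrho_k|g_k|,\qquad c_1=\eta\underline\alpha ha/2,\quad C_1=\eta\overline\alpha h.$$

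Sum this inequality, apply (4.2) to $|g_k|-\mathbb E|g_k|$, and use $\mathbb E|g_k|\le1$. With $B=2C_1/c_1$, which does not depend on $b$, we get

$$\sum|s_k|\le(B/2+o(1))R_K\quad\text{a.s.}\tag{4.3}$$

*Step 3: the second coordinate drifts.* Let $c_2=\min_{|s|\le B}\varsigma H_0(s)>0$. Fix $b$ so that the right side of (4.1) is at most $c_2/4$. Then $\varsigma H_b(s)\ge c_2(3/4-|s|/B)$ for all real $s$. Since $t_{k+1}=t_k-\eta hb\varrho_k\alpha_kg_k$, relations (4.2) and (4.3) give

$$\frac{-\varsigma(t_K-t_{k_0})}{\eta hb}=\sum\varrho_k\,\varsigma H_b(s_k/\varrho_k)+o(R_K)\ge\Big(\frac{c_2}4-o(1)\Big)R_K\quad\text{a.s.}\qquad∎$$

### Example 2: The logarithmic threshold is necessary

Let $\Omega=\mathbb R$ and $T(x,\xi)=a(x-\xi)$ with $0<a\le1/\sigma$. Let $\xi=1$ with probability $q\in(0,1)$, and $\xi=-q/(1-q)$ otherwise. The noise is bounded, $F(x)=ax$, and the only solution is $0$.

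Call a method *responsive* if there is $c>0$ such that, for all large $k$, $|x^{k+1}-x^k|\ge c$ whenever $|x^k|\le1/2$ and all samples of iteration $k$ equal $1$. Such a method does not ignore a batch that places the solution far from the iterate. SEG and SFBF with step sizes in a compact subset of $(0,1/a)$ are responsive.

**Theorem 4.2.** *Let the number $N_k$ of samples drawn at iteration $k$ be non-decreasing, with $N_k/\ln k\not\to\infty$. Then, for some $q$, every responsive method a.s. fails to converge to the solution. Algorithm 3.1 is responsive for every $\pi_0\ge0$ and every sequence $\delta_k\to0$.*

*Proof.* There is $C_0>0$ with $N_K\le C_0\ln K$ for infinitely many $K$. Put $q=e^{-1/(2C_0)}$. For these $K$,

$$\sum_{k\le K}q^{N_k}\ge Kq^{N_K}\ge\sqrt K.$$

By the second Borel–Cantelli lemma, a.s. infinitely many batches consist only of ones. For a responsive method this rules out $x^k\to0$.

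Now consider Algorithm 3.1 on such a batch, with $|x^k|\le1/2$. Here $\widehat M_k=1+2a$, so $|u^k|=h_ka|x^k-1|$ is bounded below by a positive constant. The product $v_kw_k$ is bounded above. Hence all large such $k$ are accepted, and then $|x^{k+1}-x^k|\ge\eta\underline\alpha(1-\nu)|u^k|$. ∎

### Example 3: A first moment is not enough

Let $\Omega=[-1,1]$ and $T(x,\xi)=\xi$. Then $F$ is constant, and hence cocoercive. The following argument adapts the idea behind impossibility results for testing a mean [6].

**Theorem 4.3.** *Consider any algorithm, possibly randomized, that computes $x^k$ measurably from the first $S_k$ samples, where the integers $S_k\ge1$ are deterministic. There is a law $\mathbf P$ with $\mathbb E|\xi|<\infty$ for which it does not converge a.s. to a solution.*

*Proof.* We may assume that the algorithm converges a.s. to a solution for every finitely supported law. Let $\mathbf P_0$ be the point mass at $0$. Put $m_0=0$, $k_0=0$ and $m_j=(-1/2)^j$ for $j\ge1$.

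Given $\mathbf P_{j-1}$ and $k_{j-1}$, let $q_j=2^{-j}/\max_{i<j}S_{k_i}$. Obtain $\mathbf P_j$ by moving mass $q_j$ from $0$ to the point $(m_j-m_{j-1})/q_j$. This is possible because $\sum_jq_j\le1$. The law $\mathbf P_j$ has mean $m_j$, so its unique solution is $(-1)^{j+1}$. Choose $k_j>k_{j-1}$ such that the event

$$E_j=\big\{|x^{k_j}-(-1)^{j+1}|>1/2\big\}$$

has probability at most $2^{-j}$ under $\mathbf P_j$.

The limit law $\mathbf P$ satisfies $\mathbb E|\xi|=\sum_j|m_j-m_{j-1}|<\infty$. Its total variation distance from $\mathbf P_j$ is at most $\sum_{i>j}q_i\le2^{-j}/S_{k_j}$. Hence $E_j$ has probability at most $2^{1-j}$ under $\mathbf P$. By the Borel–Cantelli lemma, a.s. only finitely many $E_j$ occur. So $\{x^k\}$ oscillates a.s. ∎

## 5. Conclusion

One self-normalized test lowers the sample rate required by the resampling-free projection contraction algorithm from superquadratic to superlogarithmic. For non-decreasing batch sizes, the conditions for almost sure convergence on the whole problem class are now exact:

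(i) S-IPC with $\beta>0$ converges if and only if $\sum_kN_k^{-1/2}<\infty$, under finite variance.

(ii) Vanishing thresholds that make Algorithm 3.1 converge exist if and only if $N_k/\ln k\to\infty$.

(iii) Any moment of order $p>1$ suffices for (ii), while $p=1$ suffices for no algorithm.

The exact sample rate of S-IPC with $\beta=0$ remains open. The results here are theoretical, and the practical tuning of $\delta_k$ has not been studied.
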